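\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\KK}{\mathsf K}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Planarity and the Number of Inputs Needed to Stabilize Hyperbolic Networks with Nonreciprocal Junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many inputs a network of linear hyperbolic balance laws needs in order to satisfy the Fattorini--Hautus stabilizability condition, in the worst case over its in-domain couplings. The actuation may be designed once the couplings are known, and each input may act at several places. We consider $1+1$ subsystems joined by nonreciprocal three-port junctions, along a simple 2-connected graph with $\beta$ independent cycles. Almost every three-port junction is nonreciprocal. We prove that the number of inputs depends on the graph alone, is at most $\beta+1$, and equals $\beta+1$ if and only if the graph is planar. The shortfall from $\beta+1$ is at most the Euler genus, and it is bounded on a family of graphs exactly when the genus is. It equals the genus in examples of every genus, but not always. By contrast, reciprocal three-port junctions with nonzero transmission coefficients require at least $\beta$ inputs whatever the genus. The main bounds extend to circulators with more ports.
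\end{abstract}

\section{Introduction}
Pipelines, canals and transmission lines are commonly modeled by one-dimensional hyperbolic Partial Differential Equations (PDEs) that exchange their boundary values at junctions~\cite{BC}. Such networks usually have cycles, and far fewer actuators than edges. Braun, Auriol and Brivadis~\cite{BAB} recently gave a feedback design for this situation, in which one input may act through several boundaries and inside the domain. Besides a robustness assumption, their design requires a Fattorini--Hautus condition. They leave the relation between this condition and the graph for future work.

The influence of the graph is best understood for wave equations with Kirchhoff conditions. Avdonin and Zhao~\cite{AZ} construct exact controls on graphs with cycles, and Ammari, Duca, Joly and Le Balc'h~\cite{ADJL} give a geometric condition on the control region. For Sturm--Liouville operators, Kac and Pivovarchik~\cite{KP} show that the largest possible multiplicity of an eigenvalue on a 2-connected graph is $\beta+1$, where $\beta$ is the number of independent cycles. Multiplicity is relevant because it fixes the number of inputs in the Fattorini--Hautus test; see, e.g.,~\cite{BT}.

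The general actuation of~\cite{BAB} suggests the following question. \emph{Given the speeds and the junctions, how many inputs suffice to make the network stabilizable, whatever the in-domain couplings turn out to be?} From the Kirchhoff case, one would expect the answer to count cycles. We show that, for generic three-port junctions, it also depends on the surfaces in which the graph can be drawn. For instance, the triangular prism and $\KK_{3,3}$ both have six junctions and nine edges. The first needs five inputs and the second needs four.

Spectral characterizations of planarity go back to Colin de Verdi\`ere~\cite{CdV}. On metric graphs, Rueckriemen~\cite{Rue} recovers planarity from the Bloch spectrum, and Brolin and Kurasov~\cite{BK} study criteria based on the multiplicity of the second eigenvalue. These works concern self-adjoint operators. Here no eigenvalue is singled out, no transversality condition is imposed, and planar graphs are those with the \emph{largest} multiplicities. Vertex conditions with a preferred orientation, which resemble our junctions, were studied by Exner and Tater~\cite{ET}. Our comparison with the genus follows the strategy used by Fulek and Kyn\v{c}l~\cite{FK} for the $\mathbb Z_2$-genus: we bound an algebraic parameter on Kuratowski-type minors, and then apply a theorem of Robertson and Seymour~\cite{RS}.

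Section~\ref{s:problem} describes the networks and the assumptions, and Section~\ref{s:main} states the main result. Section~\ref{s:alg} reduces the question to one about configurations of vectors, which are estimated in Section~\ref{s:bounds}. Section~\ref{s:ex} contains applications and examples. Two technical proofs are given in the appendices.

\smallskip\noindent\textbf{Notation.}
A star denotes the adjoint of a real matrix or operator, extended linearly to complex vectors. The canonical basis is $(e_j)$. Complete and complete bipartite graphs are written $\KK_m$ and $\KK_{m,t}$. A graph is \emph{cubic} if all degrees are three, and \emph{subcubic} if they are at most three. For a connected graph, $\beta(G)=|E(G)|-|V(G)|+1$. The Euler genus of a closed surface is $2$ minus its Euler characteristic. We write $g(G)$ for the least Euler genus of a surface in which $G$ embeds cellularly, and $\kappa(G)$ for the largest number of vertex-disjoint nonplanar subgraphs of $G$. For standard facts on graphs we refer to~\cite{Die,MT}.

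\section{Problem Formulation}\label{s:problem}
\subsection{System considered}
We consider port-networks in the sense of~\cite[Section~VI]{BAB}, made of $n_g$ subsystems of size $1+1$. For $t>0$ and $x\in[0,1]$,
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
&\partial_tw_i+\Lambda_i\partial_xw_i=\Sigma_i(x)w_i+h_i(x)U(t),\\
&r(t)=Ky(t)+BU(t).
\end{aligned}\right.
\end{equation}
Here $w_i=(w_i^+,w_i^-)\in\R^2$, $U(t)\in\R^d$, and $\Lambda_i=\operatorname{diag}(\lambda_i,-\mu_i)$ with $\lambda_i,\mu_i>0$. The functions $\Sigma_i$ and $h_i$ are real and continuous, and $\Sigma_i$ has zero diagonal.

Subsystem $i$ has a port $p_i^+$ at $x=0$ and a port $p_i^-$ at $x=1$. We write $x_p$ for the position of port $p$. The vectors $r,y\in\R^{2n_g}$ are indexed by the ports:
\[
(r_p,y_p)=\begin{cases}(w_i^+,w_i^-)(t,0),&p=p_i^+,\\ (w_i^-,w_i^+)(t,1),&p=p_i^-.\end{cases}
\]
The ports are partitioned into \emph{junctions}, and $K$ is block diagonal with one real block $K_v$ for each junction $v$. The \emph{junction graph} $G$ has the junctions as vertices and the subsystems as edges. It differs from the signed graph of~\cite{BAB}, whose vertices are the subsystems.

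Write~\eqref{eq:sys} as $\dot w=\A w+\B U$ on $L^2((0,1),\R^{2n_g})$. The operator $\A$ is a bounded perturbation of a transport operator, so it generates a strongly continuous semigroup~\cite[Appendix~A]{BC}. Its resolvent is compact because its domain lies in $H^1$. For $z\in H^1$, set
\[
(\rho_p,\eta_p)=\begin{cases}(\lambda_iz_i^+,\mu_iz_i^-)(0),&p=p_i^+,\\ (\mu_iz_i^-,\lambda_iz_i^+)(1),&p=p_i^-.\end{cases}
\]
Integration by parts produces the boundary term $\rho^*r-\eta^*y$. Hence $D(\A^*)=\{z\in H^1:\eta=K^*\rho\}$ and
\begin{align*}
(\A^*z)_i&=\Lambda_iz_i'+\Sigma_i^*z_i,\\
\B^*z&=B^*\rho+\sum_i\int_0^1h_i^*z_i\,dx.
\end{align*}

\subsection{Objective}
The stabilizability condition of~\cite[Assumption~2.2]{BAB} requires that, for some $\omega>0$,
\begin{equation}\label{eq:H}
\ker(s-\A^*)\cap\ker\B^*=\{0\}\quad\text{whenever }\operatorname{Re}s>-\omega.
\end{equation}
\begin{defn}[Input number]
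Fix $K$ and the speeds. The \emph{input number} $d_*$ is the least $d$ such that, for every $\Sigma=(\Sigma_i)$, some actuation $(B,h)$ with $d$ inputs satisfies~\eqref{eq:H}.
\end{defn}
Suppose that the folded network belongs to the class treated in~\cite{BAB}, and is exponentially stable for $\Sigma=0$ and $U=0$. Then~\cite[Theorem~3.1]{BAB} turns~\eqref{eq:H} into an exponentially stabilizing feedback. Our proofs do not use this fact.

\subsection{Assumptions}
\begin{assum}\label{a:graph}
The graph $G$ is simple and 2-connected, and it has a vertex of odd degree.
\end{assum}
\begin{assum}\label{a:junction}
Every junction $v$ is \emph{cyclic}: its ports can be numbered $1,\dots,k$ so that, for some basis $b_1,\dots,b_k$ of $\R^k$,
\begin{equation}\label{eq:cyclic}
\spn(e_j,K_ve_j)=\spn(b_j,b_{j+1}),\quad j\in\mathbb Z/k\mathbb Z.
\end{equation}
We fix such a cyclic order of the ports at each junction.
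\end{assum}
The model is a circulator with reflections, for which $K_ve_j=\alpha_je_j+\gamma_je_{j+1}$ with $\gamma_j\ne0$. For $k\le3$, the assumption is generic.

\begin{lem}\label{l:generic}
Let $K_v=(k_{ij})$. A two-port junction is cyclic if and only if $k_{12}k_{21}\ne0$. A three-port junction is cyclic if and only if it is \emph{nonreciprocal}, that is,
\begin{equation}\label{eq:nonrec}
k_{12}k_{23}k_{31}\ne k_{21}k_{32}k_{13}.
\end{equation}
\end{lem}
\begin{proof}
For two ports,~\eqref{eq:cyclic} says that $e_j$ and $K_ve_j$ are independent. For three ports, it says that the normals $n_j=e_j\times K_ve_j$ are independent. These are
\begin{equation}\label{eq:normals}
(0,-k_{31},k_{21}),\quad(k_{32},0,-k_{12}),\quad(-k_{23},k_{13},0),
\end{equation}
and their determinant is $k_{21}k_{32}k_{13}-k_{12}k_{23}k_{31}$.
\end{proof}
Symmetric matrices and Kirchhoff junctions violate~\eqref{eq:nonrec}; see Section~\ref{s:rec}. Assumption~\ref{a:junction} is unchanged when $K$ is multiplied by a nonzero constant. It is therefore compatible with $\|K\|<1$, which makes the network exponentially stable for $\Sigma=0$ and $U=0$.

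\section{Main Result}\label{s:main}
A cellular embedding of $G$ is \emph{compatible} if the ports appear around each vertex in their cyclic order, in either direction. Let $g_c(G)$ be the least Euler genus of a compatible embedding. For subcubic graphs every embedding is compatible, so $g_c(G)=g(G)$.

\begin{thm}\label{t:main}
Under Assumptions~\ref{a:graph} and~\ref{a:junction},
\[
d_*=\beta(G)+1-\delta(G),
\]
where the integer $\delta(G)$, called the \emph{deficit}, depends only on $G$ and its cyclic orders. It has the following properties.
\begin{enumerate}
\item[(i)] $0\le\delta(G)\le g_c(G)$, and $\delta(G)=0$ if and only if $g_c(G)=0$.
\item[(ii)] If $\KK_{3,t}$ is a minor of $G$, with $t\ge3$, then $\delta(G)\ge(t-2)/2$.
\item[(iii)] $\delta(G)\ge\kappa(G)/4$.
\end{enumerate}
For each $\Sigma$, condition~\eqref{eq:H} holds for every $\omega$, with $h=0$ and almost every $B\in\R^{2n_g\times d_*}$. Conversely, there is a smooth $\Sigma$ such that every actuation with fewer than $d_*$ inputs leaves an initial state whose solution grows exponentially under every control.
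\end{thm}

\begin{corollary}\label{c:main}
Under the same assumptions, let $G$ be subcubic. Then $d_*$ depends on $G$ alone, and
\[
d_*=\beta(G)+1\iff G\text{ is planar}.
\]
Moreover, there is a universal nondecreasing function $F$ such that $\delta(G)\le g(G)\le F(\delta(G))$.
\end{corollary}

The proof has three steps.
\begin{enumerate}
\item We identify $d_*$ with the largest rank of a family of vectors placed at the corners of $G$.
\item The faces of an embedding provide such a family.
\item Nonplanar subgraphs force linear dependencies, which we count.
\end{enumerate}

\section{Algebraic Reformulation}\label{s:alg}
\subsection{Configurations}
At a vertex of degree $k$ we introduce $k$ \emph{corners}, and declare port $j$ adjacent to corners $j$ and $j+1$. If $c$ assigns a complex number to each corner, then $c_p\in\C^2$ denotes the pair adjacent to port $p$. For $T=(T_i)\in GL_2(\C)^{n_g}$, the space of \emph{solutions} is
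\[
\mathcal V(T)=\{c:\ c_{p_i^-}=T_ic_{p_i^+}\text{ for all }i\}.
\]
\begin{defn}[Configuration]
A \emph{configuration} assigns to each corner a vector in a complex vector space, so that for every edge $e$ the pairs adjacent to its two ports span the same subspace $W_e$. Its \emph{rank} is the dimension of the span of all its vectors. Let $M(G)$ be the largest rank, and define
\[
\delta(G)=\beta(G)+1-M(G).
\]
\end{defn}
For a subcubic graph, these notions do not depend on the cyclic orders.

\begin{lem}\label{l:dual}
$M(G)=\max_T\dim\mathcal V(T)$.
\end{lem}
\begin{proof}
The coordinate forms on a subspace $\mathcal V\subset\mathcal V(T)$ are a configuration of rank $\dim\mathcal V$. We call it the configuration of $\mathcal V$. Conversely, two pairs of vectors with the same span differ by an element of $GL_2(\C)$. A configuration thus gives matrices $T_i$. Evaluating linear forms on its vectors embeds the dual of its span into $\mathcal V(T)$.
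\end{proof}
Let $P_v$ be the span of the vectors at $v$. If $v$ has degree two or three, and $e,f$ are distinct edges at $v$, then
\begin{equation}\label{eq:local}
P_v=W_e+W_f,\qquad\dim P_v\le\dim W_e+\deg v-2.
\end{equation}

\subsection{Multiplicity of the Eigenvalues}
Let $\Phi_i(s)$ be the matrix taking $z(0)$ to $z(1)$ along the solutions of $\Lambda_iz'=(s-\Sigma_i^*)z$.

\begin{lem}\label{l:transfer}
Let $s\in\C\setminus\R$. Every complex $2\times2$ matrix of determinant $\exp(s\tr\Lambda_i^{-1})$ equals $\Phi_i(s)$ for some smooth real $\Sigma_i$ with zero diagonal.
\end{lem}
The proof is given in Appendix~\ref{ap:transfer}.

\begin{prop}\label{p:mult}
Under Assumptions~\ref{a:graph} and~\ref{a:junction}, we have $\dim\ker(s-\A^*)\le M(G)$ for all $\Sigma$ and all $s\in\C$. For each nonreal $s$, equality holds for some smooth $\Sigma$.
\end{prop}
\begin{proof}
At each junction, use the coordinates $c_j=b_j^*\rho$. By~\eqref{eq:cyclic}, the pair $(\rho_p,(K^*\rho)_p)$ is an invertible linear function of $c_p$. Hence there are invertible matrices $N_p$, independent of $\Sigma$, such that $z\in H^1$ lies in $D(\A^*)$ exactly when $z_i(x_p)=N_pc_p$ at all ports, for some $c$. Thus
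\begin{equation}\label{eq:T}
\ker(s-\A^*)\simeq\mathcal V(T),\qquad T_i=N_{p_i^-}^{-1}\Phi_i(s)N_{p_i^+}.
\end{equation}
This proves the inequality.

Now fix a nonreal $s$, and take $T$ with $\dim\mathcal V(T)=M(G)$. By Lemma~\ref{l:transfer}, it suffices to give each $\det T_i$ a prescribed nonzero value without changing this dimension. Multiply each corner coordinate by a nonzero number $t_j$. This preserves the dimension and multiplies $\det T_i$ by $\pi_{p_i^-}/\pi_{p_i^+}$, where $\pi_j=t_jt_{j+1}$ at port $j$.

At any vertex, we can omit one of the $\pi_j$ and prescribe the others, by solving $t_{j+1}=\pi_j/t_j$ successively. At a vertex of odd degree we can prescribe all of them, since the last equation only fixes $t_1^2$.

Choose a spanning tree rooted at a vertex of odd degree. On each edge outside the tree, choose two values of $\pi$ with the required ratio. Then treat the vertices from the leaves to the root. At a nonroot vertex, all values are already prescribed except on the edge to its parent. Realize them. The resulting value on that edge prescribes the value at its other end. At the root, all prescribed values can be realized.
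\end{proof}

\begin{prop}\label{p:inputs}
Under Assumptions~\ref{a:graph} and~\ref{a:junction}, $d_*=M(G)$, and the last two assertions of Theorem~\ref{t:main} hold.
\end{prop}
\begin{proof}
We use the standard multiplicity argument; compare~\cite{BT}. Fix $\Sigma$ and take $h=0$. An eigenfunction of $\A^*$ is determined by its eigenvalue and its trace $\rho$. Each eigenspace therefore identifies with a subspace of $\C^{2n_g}$ of dimension at most $M(G)$. Some coordinate projection onto $\C^{M(G)}$ is injective on this subspace. So the real matrices $B$ with $M(G)$ columns for which $B^*$ is not injective on it lie in the zero set of a nonzero polynomial. There are countably many eigenvalues, and hence almost every $B$ works for all of them.

Conversely, fix a nonreal $s$ with $\operatorname{Re}s>0$, and choose $\Sigma$ giving equality in Proposition~\ref{p:mult}. If $d<M(G)$, there is $z\ne0$ with $\A^*z=sz$ and $\B^*z=0$. For every control,
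\[
\int_0^1w(t,x)^*z(x)\,dx=e^{st}\int_0^1w(0,x)^*z(x)\,dx.
\]
The last integral is nonzero for a suitable real initial state.
\end{proof}

\section{Bounds on the Deficit}\label{s:bounds}
\subsection{Embeddings and Subgraphs}
\begin{lem}\label{l:faces}
$\delta(G)\le g_c(G)$.
\end{lem}
\begin{proof}
By Euler's formula, an optimal compatible embedding has $\beta(G)+1-g_c(G)$ faces. Take independent vectors, one for each face, and give each corner the vector of its face. Both ports of an edge see the faces on the two sides of that edge. This is therefore a configuration, whose rank is the number of faces.
\end{proof}

A cut vertex of a bridgeless graph has degree at least four. So a simple subcubic graph with at least three vertices is 2-connected as soon as it is connected and bridgeless. We use this repeatedly.

\begin{lem}\label{l:mono}
If $H\subset G$ are 2-connected subcubic graphs, then $0\le\delta(H)\le\delta(G)$.
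\end{lem}
\begin{proof}
The graph $G$ is obtained from $H$ by successively adding paths that meet the current graph only in their two ends. It suffices to treat one path, which increases $\beta$ by one.

Take a configuration on $G$. All edges of the path have the same space $W$. At each end of the path, let $a,b$ be the vectors adjacent to the path, and $c$ the third vector. If $\dim W\le1$, pass to the quotient by $W$. If $\dim W=2$, pass to the quotient by a line of $W$ containing none of the four vectors $a,b$.

In the quotient, $a$ and $b$ each span the image of $W$, so $\spn(a,c)=\spn(b,c)$. Deleting the path and keeping $a,c$ at each end gives a configuration on $H$ that spans the whole quotient. Hence $M(H)\ge M(G)-1$, which means $\delta(H)\le\delta(G)$. Finally, $H$ contains a cycle, and a cycle has $M=2$ and $\delta=0$.
\end{proof}

\subsection{Complete Bipartite Minors}
Any three finite-dimensional subspaces satisfy
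\begin{equation}\label{eq:han}
2\dim(E_1+E_2+E_3)\le\sum_{i<j}\dim(E_i+E_j).
\end{equation}
This is the linear form of Han's inequality~\cite{Han}. To check it, let $D=\dim(E_1+E_2+E_3)$. The two terms containing $E_1$ add up to at least $D+\dim E_1$, and $\dim E_1+\dim(E_2+E_3)\ge D$.

\begin{prop}\label{p:K3t}
If a 2-connected subcubic graph $G$ has a $\KK_{3,t}$ minor, with $t\ge3$, then $\delta(G)\ge(t-2)/2$.
\end{prop}
\begin{proof}
A minimal model of the minor is a subgraph $H$ of minimum degree at least two, consisting of disjoint trees $X_1,X_2,X_3$ and vertices $y_1,\dots,y_t$, with one edge from each $y_j$ to each $X_i$. Indeed, the branch set of a vertex of degree three is a tripod, whose legs can be added to the trees $X_i$. The graph $H$ is connected and bridgeless, and $\beta(H)=2t-2$.

Take a configuration of rank $D$ on $H$, and let $P_{X_i}$ be the span of its vectors on $X_i$. Exactly $t-2$ vertices of $X_i$ have degree three in $H$. Exploring $X_i$ from one edge and using~\eqref{eq:local}, we get $\dim P_{X_i}\le2+(t-2)=t$. Working inwards from the leaves,~\eqref{eq:local} also shows that $P_{X_i}$ is spanned by the spaces of the $t$ edges leaving $X_i$.

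At each $y_j$, one corner is not adjacent to the edge leading to $X_i$. Let $E_i$ be the span of the vectors at these $t$ corners. Then $P_{X_1}=E_2+E_3$, and similarly for the other two trees. By~\eqref{eq:han},
\begin{equation}\label{eq:three}
2D\le\dim P_{X_1}+\dim P_{X_2}+\dim P_{X_3}.
\end{equation}
Hence $D\le3t/2$ and $\delta(H)\ge2t-1-3t/2$. Lemma~\ref{l:mono} concludes the proof.
\end{proof}

\subsection{Disjoint Nonplanar Subgraphs}
Let $Q$ be a single vertex or an induced subgraph of a subcubic graph, and fix $T$. The edges leaving $Q$ are called \emph{pendant}. A \emph{solution on $Q$} assigns numbers to the corners at the vertices of $Q$, subject only to the equations of the edges of $Q$. For a set $I$ of pendant edges, let $\nu(I)$ be the dimension of the space of solutions on $Q$ that vanish at the corners adjacent to $I$.

Partition the $k$ pendant edges into sets $I$ and $O$. If $Q$ is a vertex of degree two or three and both sets are nonempty, then counting corners gives
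\begin{equation}\label{eq:vertex}
\nu(I)+\nu(O)=k-2.
\end{equation}

\begin{lem}\label{l:gadget}
If $Q$ is a subdivision of $\KK_{3,3}$ and $k\ge1$, then $\nu(I)+\nu(O)\le k+6$. If $I$ and $O$ are both nonempty, then $\nu(I)+\nu(O)\le k+5$.
\end{lem}
The proof is given in Appendix~\ref{ap:gadget}. We also use $st$-numberings~\cite{LEC}: if $st$ is an edge of a 2-connected graph, its vertices can be ordered from $s$ to $t$ so that every other vertex has both an earlier and a later neighbor.

\begin{prop}\label{p:packing}
Every 2-connected subcubic graph satisfies $\delta(G)\ge\kappa(G)/4$.
\end{prop}
\begin{proof}
By Kuratowski's theorem, $G$ contains disjoint subdivisions $Q_1,\dots,Q_\kappa$ of $\KK_{3,3}$, where $\kappa=\kappa(G)$. Lemma~\ref{l:mono} and Proposition~\ref{p:K3t} cover $\kappa\le1$, so let $\kappa\ge2$. Let $H$ be a minimal 2-connected subgraph containing all the $Q_j$. Each $Q_j$ is induced in $H$, since a chord could be deleted. By Lemma~\ref{l:mono}, it suffices to bound $\delta(H)$.

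\smallskip\noindent\textbf{Step 1: counting in both directions.}
Contract $m\ge2$ of the $Q_j$ to single nodes, which we call \emph{marked}. Order the nodes of the resulting multigraph. A node is \emph{extreme} if it has no earlier neighbor or no later neighbor. Suppose that all extreme nodes are marked, and that there are $\ell$ of them. We claim that
\begin{equation}\label{eq:order}
\delta(H)\ge2+(m-\ell)/2.
\end{equation}

Fix $T$. At each node, let $I$ and $O$ be the edges to earlier and to later nodes. A solution that vanishes at all earlier nodes vanishes on $I$, because the $T_i$ are invertible. Imposing vanishing at one node after another gives $\dim\mathcal V(T)\le\sum\nu(I)$. The reverse order gives $\dim\mathcal V(T)\le\sum\nu(O)$. By~\eqref{eq:vertex} and Lemma~\ref{l:gadget},
\[
2\dim\mathcal V(T)\le\sum_{\text{nodes}}(\deg-2)+7m+\ell.
\]
Each contraction lowers $\beta$ by four, so the sum equals $2(\beta(H)-4m-1)$. This proves~\eqref{eq:order}.

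\smallskip\noindent\textbf{Step 2: a first order.}
Let $H'$ be obtained by contracting all the $Q_j$. It is bridgeless, so its cut vertices are marked. Let $S$ be the set of marked nodes that are not cut vertices. If $H'$ has a cut vertex, every end block contains a node of $S$. Otherwise we could delete that block except for its cut vertex, and obtain a smaller connected bridgeless subgraph of $H$ containing all the $Q_j$.

In all cases $|S|\ge2$, and adding a node $t$ adjacent to all of $S$ makes $H'$ 2-connected. Take an $st$-numbering with $s\in S$, and delete $t$. All extreme nodes lie in $S$, so~\eqref{eq:order} gives
\[
\delta(H)\ge2+(\kappa-|S|)/2.
\]

\smallskip\noindent\textbf{Step 3: a second order.}
Now contract only the $Q_j$ that belong to $S$. The result has no cut vertex, since deleting one of these $Q_j$ leaves $H$ connected and all other nodes have degree at most three. Choose two marked nodes $s,t$, and take an $st$-numbering after temporarily adding the edge $st$. Only $s$ and $t$ are extreme, so
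\[
\delta(H)\ge2+(|S|-2)/2.
\]
Adding the two bounds yields $\delta(H)\ge(\kappa+6)/4$.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:inputs} and Lemma~\ref{l:faces}, only the lower bounds on $\delta(G)$ remain.

Let $G^\circ$ be obtained by replacing each vertex $v$ of degree $k\ge4$ by a cycle $C_v$ of length $k$, with the edges attached in their cyclic order. This graph is subcubic and 2-connected, and it has $G$ as a minor. In particular, $\kappa(G^\circ)\ge\kappa(G)$.

A configuration on $G$ extends to $G^\circ$. At the vertex of $C_v$ that replaces port $j$, keep the two vectors adjacent to that port. At the third corner, put a new independent vector $u_v$, the same all along $C_v$. Each edge of $C_v$ then sees the same two vectors at both ends. Every replacement raises both the rank and $\beta$ by one, so
\[
\delta(G)\ge\delta(G^\circ)\ge0.
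\]
Propositions~\ref{p:K3t} and~\ref{p:packing} now give (ii) and (iii).

If $\delta(G)=0$, then $G^\circ$ is planar by Proposition~\ref{p:packing}. Each $C_v$ has no chord, and $G^\circ-C_v$ is connected because $G-v$ is. Hence $C_v$ bounds a face in a spherical embedding of $G^\circ$. Contracting these faces gives a compatible embedding of $G$ in the sphere. This completes (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Only the existence of $F$ remains. A \emph{$k$-Kuratowski graph} has $k$ components, each equal to $\KK_5$ or $\KK_{3,3}$. Robertson and Seymour~\cite{RS} prove that for every $k$ there is $N_k$ with the following property. If a graph has no $k$-Kuratowski minor, then after deleting at most $N_k$ vertices it can be drawn in a possibly disconnected surface in which no $k$-Kuratowski graph can be drawn.

Such a surface has total Euler genus less than $2k$, since each handle or crosscap carries a $\KK_{3,3}$. By (iii), the theorem applies to $G$ with $k=4\delta(G)+1$. At most $3N_k$ edges were deleted, and restoring one costs at most one handle. Thus $g(G)\le2k+6N_k$.
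\end{proof}

\section{Applications and Examples}\label{s:ex}
\subsection{Reciprocal Junctions}\label{s:rec}
The dependence on the genus requires nonreciprocity.

\begin{prop}
Let $G$ be simple, connected and cubic. Suppose that every $K_v$ has nonzero off-diagonal entries and violates~\eqref{eq:nonrec}. Then $d_*\ge\beta(G)$.
\end{prop}
\begin{proof}
At each junction, the normals~\eqref{eq:normals} are pairwise independent and span a plane. On this plane, the map $\rho\mapsto z_i(x_p)$ has kernel $\spn(n_p)$. It therefore has the form $J_p(\rho)\zeta_p$, with $J_p$ a linear form and $\zeta_p\ne0$. The three forms $J_p$ are pairwise independent, so we can normalize them to have sum zero.

Fix a nonreal $s$ with $\operatorname{Re}s>0$. By Lemma~\ref{l:transfer}, we can arrange that $\Phi_i(s)\zeta_{p_i^+}=-\zeta_{p_i^-}$ for all $i$. Every circulation $(J_p)$ on $G$ then defines an eigenfunction. So $\dim\ker(s-\A^*)\ge\beta(G)$, and~\eqref{eq:H} fails if $d<\beta(G)$.
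\end{proof}

\subsection{Exact Values}
From now on, $G$ is cubic and all junctions satisfy~\eqref{eq:nonrec}. If $G$ is simple and 2-connected with $g(G)\le1$, then Theorem~\ref{t:main} gives $\delta(G)=g(G)$. For example:
\begin{center}
\begin{tabular}{lcccc}
\hline
Graph & $n_g$ & $\beta$ & $g$ & $d_*$\\
\hline
Triangular prism & 9 & 4 & 0 & 5\\
$\KK_{3,3}$ & 9 & 4 & 1 & 4\\
Pentagonal prism & 15 & 6 & 0 & 7\\
Petersen graph & 15 & 6 & 1 & 6\\
\hline
\end{tabular}
\end{center}
The equality $\delta=g$ occurs in every genus. For $t\ge3$, the graph $\KK_{3,t}$ has Euler genus $\lceil(t-2)/2\rceil$ by Ringel's formula~\cite[Section~4.4]{MT}. Within an optimal embedding, expand its three vertices of degree $t$ into trees, so as to obtain a cubic graph. The bounds (i) and (ii) then coincide. For this graph,
\[
\beta=2t-2,\qquad d_*=\lfloor3t/2\rfloor.
\]

\subsection{Random Networks}
\begin{corollary}
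There is $c>0$ with the following property. Let $G$ be a uniformly random simple cubic graph on $n$ vertices. With probability tending to one as the even integer $n$ tends to infinity, $d_*\le(1-c)\beta(G)$ for all speeds and all nonreciprocal junctions.
\end{corollary}
\begin{proof}
With probability tending to one, $G$ is 3-connected~\cite{Wor} and has a $\KK_{2q}$ minor with $q\ge c_0\sqrt n$, where $c_0>0$ is absolute~\cite{FKO}. Represent this minor by $2q$ disjoint trees, with one chosen edge between any two. Color $q$ of the trees independently and uniformly with three colors. The trees of each color form a connected set.

An uncolored tree has $q$ chosen edges to colored trees. Root it, and repeatedly remove a minimal descendant subtree that meets at least three of these edges. Since $G$ is cubic, this subtree meets at most four of them, or six if it contains the root. We obtain at least $(q-2)/4$ disjoint subtrees. Each is adjacent to all three colors with probability at least $2/9$.

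Some coloring therefore yields a $\KK_{3,t}$ minor with $t\ge q(q-2)/18$. The claim follows from Theorem~\ref{t:main}(ii) and $\beta(G)=n/2+1$.
\end{proof}

\subsection{The Deficit Can Be Smaller than the Genus}
Take $\KK_{3,3}$ with vertices $x_i,y_j$. Replace the edge $x_1y_1$ by a path $x_1uu'y_1$, and attach a pendant edge to each of $u$ and $u'$. We construct a configuration of rank four on this piece.

In $\C^4$, choose hyperplanes $P_{x_1},P_{x_2},P_{x_3},P_{y_2},P_{y_3}$, any four of which have zero intersection. Set $L=P_{x_2}\cap P_{x_3}$. Let $a$ span $L\cap P_{x_1}$, and let $b\in L\setminus\spn(a)$. Choose $f\in P_{x_1}$ so that $\spn(a,f)$ is a plane not containing $P_{x_1}\cap P_{y_2}\cap P_{y_3}$. Put
\begin{gather*}
W_{x_iy_j}=P_{x_i}\cap P_{y_j}\quad(j=2,3),\\
W_{x_2y_1}=W_{x_3y_1}=L,\qquad W_{x_1u}=\spn(a,f),\\
W_{uu'}=W_{u'y_1}=\spn(a).
\end{gather*}
At each of $x_1,x_2,x_3,y_2,y_3$, the edge spaces are three planes with zero intersection in a space of dimension three. They are therefore the coordinate planes of a basis, which we place at the corners. At $y_1$, $u$ and $u'$, use the triples $(a,a,b)$, $(f,0,a)$ and $(0,0,a)$. The pendant edges at $u$ and $u'$ have spaces $\spn(f)$ and $\{0\}$.

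Join two copies by their pendant edges at $u$, identifying the two vectors $f$. This gives rank seven. Then arrange $k$ such pairs in a ring, using the pendant edges at $u'$ and independent spaces. The resulting graph $G_k$ is cubic and 2-connected, with $\beta=8k+1$ and $M\ge7k$. Since the Euler genus is additive over blocks~\cite[Section~4.4]{MT},
\[
\delta(G_k)\le k+2,\qquad g(G_k)\ge\kappa(G_k)\ge2k.
\]
For $k\ge3$, an unstable eigenvalue can thus have more independent eigenfunctions than any embedding has faces. The example also shows that the constant $1/4$ in (iii) cannot be raised above $1/2$.

\section*{Conclusion}
On a simple 2-connected network of $1+1$ subsystems with nonreciprocal three-port junctions, the worst-case number of inputs is a graph invariant. It reaches $\beta+1$ exactly on planar graphs, and its distance from $\beta+1$ tends to infinity with the genus. We have not obtained a closed formula for it. In particular, we do not know whether $\delta\ge c\,g$ holds with an absolute constant $c>0$, which would have to be at most $1/2$. Networks with dead ends, and generic junctions with four or more ports, are not covered.

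\appendices
\section{Proof of Lemma~\ref{l:transfer}}\label{ap:transfer}
\begin{proof}
Drop the index $i$, and set $\tau=1/\lambda+1/\mu$ and $\zeta(x)=e^{-sx\Lambda^{-1}}z(x)$. Then
\[
\zeta'=\begin{pmatrix}0&a(x)e^{-s\tau x}\\ b(x)e^{s\tau x}&0\end{pmatrix}\zeta,
\]
where $a=-\Sigma_{21}/\lambda$ and $b=\Sigma_{12}/\mu$ are arbitrary real functions. We must realize every element of $SL_2(\C)$ as the map $\zeta(0)\mapsto\zeta(1)$.

On an open interval $J$ where $b=0$, the transfer matrix is upper triangular, with unit diagonal and off-diagonal entry $\int_Ja(x)e^{-s\tau x}dx$. Since $s$ is not real, the values of $e^{-s\tau x}$ on $J$ do not lie on a real line through the origin. This integral therefore takes every complex value as $a$ ranges over $C_c^\infty(J,\R)$. Lower triangular matrices with unit diagonal are obtained in the same way. Every element of $SL_2(\C)$ is a finite product of matrices of these two types, and we realize the factors on consecutive intervals.
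\end{proof}

\section{Proof of Lemma~\ref{l:gadget}}\label{ap:gadget}
Call the branch vertices of $Q$ $x_1,x_2,x_3$ and $y_1,y_2,y_3$, and call the nine paths $x_iy_j$ \emph{branches}. The pendant edges are attached at distinct interior vertices of branches. Along a branch, the space $W_e$ can change only at these vertices.

\begin{lem}\label{l:theta}
Suppose that all pendant edges are attached to the branch $x_1y_1$. For a configuration on $Q$, let $Y_0=P_{x_2}+P_{x_3}$. Let $W_j$ be the space of the edge leaving $y_j$ towards $x_1$.
\begin{enumerate}
\item[(a)] $Y_0$ contains the spaces of all six branch vertices, and $\dim Y_0\le4$.
\item[(b)] If $\dim Y_0=4$ and $\dim W_1\le1$, then $\dim W_1=1$, $\dim W_2=2$ and $W_1\cap W_2=\{0\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Name the vectors at $y_j$ so that the branches to $x_2$ and $x_3$ have spaces $A_j=\spn(a_j,c_j)$ and $A_j'=\spn(a_j',c_j)$. Then $W_j=\spn(a_j,a_j')$ and $c_j\in P_{x_2}\cap P_{x_3}$.

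(a) By~\eqref{eq:local}, $P_{y_j}=A_j+A_j'$ and $P_{x_1}=W_2+W_3$ lie in $Y_0$. Also $Y_0=P_{x_2}+\spn(a_1',a_2')$. If $\dim Y_0\ge5$, then $\dim P_{x_2}=3$ and $\dim(P_{x_2}\cap P_{x_3})\le1$. The $A_j$ are then the three coordinate planes of $P_{x_2}$, so each $c_j$ is nonzero. All the $c_j$ span the same line, which lies in $A_1\cap A_2\cap A_3=\{0\}$. This is a contradiction.

(b) Let $L=P_{y_1}$, so that $\dim L\le\dim W_1+1\le2$. By~\eqref{eq:local}, the images of $P_{x_2}$ and $P_{x_3}$ in $Y_0/L$ have dimension at most one. They span $Y_0/L$. Hence $\dim L=2$, $\dim W_1=1$, and these images are distinct lines. In particular $c_2\in L$. Since $P_{x_2}=A_1+A_2$ and $P_{x_3}=A_1'+A_2'$, the two lines are spanned by the images of $a_2$ and $a_2'$. Thus $Y_0=L\oplus W_2$, and $W_1\subset L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gadget}]
To \emph{close} a pendant edge, we require its two corner values to be equal and then delete it. Its attachment vertex becomes a vertex of degree two. Solutions that vanish on the edge already satisfy the new equation, so closing lowers $\nu(I)+\nu(O)$ by at most one. It therefore suffices to prove
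\[
\nu(I)+\nu(O)\le7
\]
when $k=1$, and when $k=2$ with $|I|=|O|=1$.

\smallskip\noindent\textbf{Step 1: one pendant edge $e$.}
We may assume that $e$ is attached to $x_1y_1$. By~\eqref{eq:local} and Lemma~\ref{l:theta}(a), the span of any configuration is $Y_0$. Hence $\nu(\varnothing)\le4$.

In the configuration of the solutions vanishing on $e$, the whole branch $x_1y_1$ has a single space $W_1$, of dimension at most one. If the rank were four, Lemma~\ref{l:theta}(b) would give $\dim P_{x_1}\ge\dim(W_1\oplus W_2)=3$. This contradicts $\dim P_{x_1}\le\dim W_1+1$. So $\nu(\{e\})\le3$.

\smallskip
Now let there be two pendant edges $e_1,e_2$. Take the configuration of all solutions on $Q$. Let $D$ be its rank, and let $r_j=\dim W_{e_j}$. Then $\nu(\{e_j\})=D-r_j$, and we must show that $2D-r_1-r_2\le7$.

\smallskip\noindent\textbf{Step 2: two different branches.}
Let $X_i$ be the tree formed by $x_i$ and the interior vertices of its three branches. After relabeling, and exchanging the two sides of $\KK_{3,3}$ if necessary, $e_1$ is attached to $X_1$ and $e_2$ to $X_2$.

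By~\eqref{eq:local}, each $P_{X_i}$ is still spanned by its three edges to the $y_j$. Indeed, two branches without attachment determine $P_{x_i}$, and the two sides of an attachment vertex determine its space. Hence~\eqref{eq:three} holds. Exploring $X_i$ from $e_i$ gives $\dim P_{X_i}\le r_i+2$ for $i=1,2$, and $\dim P_{X_3}\le3$. So $2D\le r_1+r_2+7$.

\smallskip\noindent\textbf{Step 3: the same branch $x_1y_1$.}
Close either pendant edge and apply Step~1. This gives $D\le5$ and $D-r_j\le4$ for $j=1,2$. It also gives $D\le3$ if $r_1=r_2=0$. The only case left to exclude is $D=5$ with $r_1=r_2=1$.

In that case, the two vectors adjacent to $e_j$ span a line. If both were nonzero, the two branch edges at its attachment vertex would have the same space, and Step~1 would give $D\le4$. So one of them is zero, and the two branch edges have spaces of the form $\spn(c)\subset\spn(a,c)$.

Let $W_1,W,W'$ be the spaces of the three segments of the branch, from $y_1$ to $x_1$. We have $W_1,W'\subset Y_0$, and the whole configuration spans $Y_0+W$. Since $D=5$, the space $W$ is not contained in $Y_0$. It is thus the larger space at both attachment vertices. So $W_1$ and $W'$ are subspaces of $W$ of dimension at most one, and $\dim W\le\dim W_1+1$. The last inequality forces $\dim Y_0=4$.

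By Lemma~\ref{l:theta}(b), $W_1$ is a line, $W_2$ is a plane, and they meet trivially. Moreover, $W_2\subset P_{x_1}$ and $\dim P_{x_1}\le\dim W'+1$. Hence $W'$ is a line in $P_{x_1}=W_2$. It follows that $W=W_1\oplus W'\subset Y_0$, a contradiction.
\end{proof}

\end{document}
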